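# The Exact Constant in the Cube Law for Square Receptive Fields, and Bounds for Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hammerstrom considered a planar array of nodes, each receiving dedicated wires from a square field of $n$ sites, and showed that the metal area per node is $O(n^3)$. We determine this area exactly. In his cost model, optimized over all placements, routings and die shapes, the area per node tends to $n(n-1)^2/18$ as the array grows with $n$ fixed. The lower bound extends to every fixed receptive field that generates the lattice, in every dimension $d\ge2$, and is asymptotically sharp for large convex fields. In the plane it survives multiplexing and coding, provided each connection carries its own data. For an arbitrary network of average fan-in $n$, with dedicated wires on a rectangular die, we prove that the area per node is at least $(1/25-o(1))n^3$. The best known crossing lemma gives the constant $1/27$. We also construct laminar networks with constant $(3-\sqrt3)/24<1/18$.

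## 1. INTRODUCTION

When every connection of a neural network has its own wire, a silicon implementation consists mostly of metal. Hammerstrom [Ham88, Theorem 5, Corollary 6, equation (44)] estimated this cost for a grid of connection nodes (CNs) with square receptive fields of $n=(2D+1)^2$ sites. He counted the wires crossing one cell and concluded that the area per CN is $O(n^3)$. This cube law is an upper bound for one placement of one network. It does not say how much a designer could save by moving the CNs, rerouting the wires, sharing them in time, or choosing other connections.

### 1.1. Earlier Work

There are two standard sources of lower bounds on layout area. The first is Thompson's bisection argument [Tho80], which bounds the two sides of a rectangular die. It gives exact leading constants for some networks, including complete graphs [YeP98] and butterflies [ACE98].

The second is Leighton's observation that area is at least the crossing number [Lei84]. The strongest crossing lemma we know is due to Hungerländer [Hun26]: a simple graph with $N$ vertices and $e\ge3N$ edges has at least $e(e-3N)(2e-3N)/(27N^2)$ crossings. In a network of fan-in $n$ with reciprocal connections, keep one wire of each pair at random. The lemma then shows that there are at least $(1/27-o(1))n^3$ crossings per CN. By the construction of Pach and Tóth [PaT97], no crossing lemma can raise this constant above $4/(9\pi^2)<1/22$.

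Kolmogorov and Barzdin [KoB67] studied the volume of networks in space. Chklovskii [Chk04] compared point-to-point wiring with branching axons, which are much cheaper. Branching wires that broadcast one value are outside the scope of this paper.

### 1.2. Results

For Hammerstrom's network we obtain the exact answer $n(n-1)^2/18$, for every $D$ (Theorem 4). It is attained by turning the array through 45 degrees. The main work is to show that no other arrangement, however irregular or folded, does better (Theorem 2). We pass to a continuum limit and show that the capacity of thin rectangles constrains the derivative of the placement at almost every point. The passage from lattice cuts to anisotropic perimeters is known [CGL09, BrC23]; we know of no earlier use of it to bound layout area. The same lower bound handles other fields, higher dimensions and multiplexing (Theorems 5 and 6).

Section 4 lets the network vary as well. On a rectangular die we raise the general lower bound from $1/27$ to $1/25$ (Theorem 7). We also show that the constant $1/18$ can be beaten by a network whose CNs are gathered on widely spaced lines (Theorem 8).

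## 2. NETWORK MODEL

The unit of length is the channel width taken up by one wire, which is $m_w/m_l$ in [Ham88]. In dimension $d>2$, "area" means volume. Boxes are always axis-parallel.

**Definition 1:** A *c-graph* has $N$ CNs and $E$ directed connections, with no loops and at most one connection for each ordered pair. Its *average fan-in* is $E/N$. The *degree* of a CN is its fan-in plus its fan-out. □

**Definition 2:** Let $d\ge2$. A *receptive field* is a finite set $F\subset\mathbb Z^d\setminus\{0\}$ that generates the group $\mathbb Z^d$. Fix a nonempty bounded open convex set $U\subset\mathbb R^d$. The *lattice network* $\Gamma_M(F)$ has CNs $V_M=\mathbb Z^d\cap MU$. It has a connection from $x+v$ to $x$ whenever $v\in F$ and both points lie in $V_M$. Thus $N=(|U|+o(1))M^d$ as $M\to\infty$. □

**Definition 3:** A *p-graph mapping* consists of:

- a finite set $\Omega\subset\mathbb Z^d$ of physical nodes (PNs), called the *die*;
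- an injection $B$ of the CNs into $\Omega$;
- for each connection, a grid path in $\Omega$ between the images of its ends.

Grid edges are called *channels*, and each is used at most $\kappa$ times. The *pitch* is $s=\kappa^{1/(d-1)}$ and the *area* is $A=s^d|\Omega|$. □

For $d=2$ each PN costs $\kappa^2$. This is formula (41) of [Ham88], with $\kappa$ wires through each side of a cell. Here the placement and routing are arbitrary, PNs may be empty, and the die may have any shape. To compare with the crossing number bounds we also use the usual detailed model.

**Definition 4:** In a *Thompson layout* the CNs are disjoint squares of the planar grid, each with side at least its degree. Wires are edge-disjoint grid paths that meet the squares only at their ends. The area $A$ is the number of grid points on wires or in squares. □

The next definition covers both models.

**Definition 5:** A *layout* is an injective placement $f$ of the CNs in $\mathbb R^d$, together with a wire for each connection. A wire is a path made of finitely many axis-parallel pieces, whose endpoints are its *corners*. The layout has *slack* $b$ if every closed $(d-1)$-dimensional box with sides $a_1,\dots,a_{d-1}$, whose hyperplane contains no corner or CN, is crossed at most $\prod_j(a_j+b)$ times. We write $L$ for the total wire length. □

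**Lemma 1:** A p-graph mapping gives a layout with slack $s$ and $L\le dA$. A Thompson layout of maximum degree $\Delta$ gives a layout with slack $2\Delta+1$ and $L\le2A$.

**Proof:** For a p-graph mapping, magnify the grid by $s$. A box as in Definition 5 meets at most $\prod_j(a_j/s+1)$ channels, each with at most $s^{d-1}$ wires. There are at most $d|\Omega|$ channels, each holding wire of length at most $s^d$.

For a Thompson layout, put each CN at the center of its square and extend its wires to the center with at most one bend. A vertical segment of length $\ell$ meets at most $\ell+1$ horizontal grid lines. Outside the squares, each such line accounts for at most one crossing. Inside a square, the number of crossings is at most the degree. If the segment traverses the square completely, this is at most the number of grid lines it meets there. At most two squares are traversed partially, which gives the slack.

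Charge each outside horizontal edge to its left end. A square of side $h$ receives at most $h+1$ such charges and contains horizontal length at most $h^2/2$. The sum is at most $(h+1)^2$, so the horizontal length is at most $A$. The other direction is symmetric. □

**Definition 6:** For a box $R\subset\mathbb R^d$ with sides $a_1,\dots,a_d$, put
$$S_b(R)=2\sum_i\prod_{j\ne i}(a_j+b).$$
A placement satisfies the *cut condition with slack $b$* if, for every half-open box $R$, at most $S_b(R)$ connections have exactly one end in $R$. □

Every layout of slack $b$ satisfies this condition. To see this, move the faces of $R$ slightly so that their hyperplanes avoid all corners and CNs, without changing the set of CNs inside.

**Definition 7:** For a receptive field $F$, define the norm $\varphi$ and the constant $\alpha(F)>0$ by
$$\varphi(\xi)=\sum_{v\in F}|\xi\cdot v|,\qquad 
\alpha(F)^{d-1}=\min\frac{\varphi(\xi_1)\cdots\varphi(\xi_d)}{|\det(\xi_1,\dots,\xi_d)|}.\tag{1}$$
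The minimum is over all bases of $\mathbb R^d$. It is attained, as one sees by normalizing $\varphi(\xi_i)=1$. □

## 3. CONNECTIVITY COSTS OF A RECEPTIVE FIELD

### 3.1. A Lower Bound for Every Placement

We use three standard facts about functions of bounded variation on an open cube $Q$ [AFP00, Chapter 3]. Here $|D_vh|$ denotes the total variation measure of the distributional derivative of $h$ along $v$. It is lower semicontinuous on open sets under $L^1$ convergence.

**(a)** A sequence of functions with mean zero and bounded total variation has a subsequence converging in $L^1(Q)$, and almost everywhere, to a function in $BV(Q)$.

**(b)** For measurable $X\subset Q$, we have $\min(|X|,|Q\setminus X|)\le C\,\big(|D1_X|(Q)\big)^{d/(d-1)}$.

**(c)** Let $g\in BV(Q;\mathbb R^d)$, and let $\nabla g$ be the density of the absolutely continuous part of $Dg$. For almost every $z_0$, the maps $z\mapsto(g(z_0+rz)-g(z_0))/r$ converge in $L^1_{\rm loc}(\mathbb R^d)$ to $z\mapsto\nabla g(z_0)z$ as $r\to0$ [AFP00, Theorem 3.83].

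**Theorem 2:** Fix $F$ and $U$. Let $f_M$ be injective placements of $\Gamma_M(F)$ satisfying the cut condition with slack $b_M=o(M)$. Let $\Lambda_M$ be the sum of $\|f_M(x+v)-f_M(x)\|_1$ over all connections. Then
$$\liminf_{M\to\infty}\frac{\Lambda_M}{N}\ge d\,\alpha(F).$$

**Proof:** Pass to a subsequence realizing the lower limit, which we may assume is finite. Fix an open cube $Q$ with closure in $U$, and let $\Lambda_M(Q)$ be the part of the sum with $x\in MQ$. It suffices to prove
$$\liminf M^{-d}\Lambda_M(Q)\ge d\,\alpha(F)\,|Q|,\tag{2}$$
because finitely many disjoint such cubes cover all but an arbitrarily small part of $U$. Pass to a further subsequence realizing the lower limit in (2). Constants below may depend on $F$ and $Q$.

*Step 1: the continuum limit.* For a function $h$ on $V_M$, let $\tilde h(z)=h(\lfloor Mz\rfloor)$ for $z\in Q$. Each unit vector is a sum of elements of $\pm F$. So for large $M$, every lattice edge near $MQ$ can be replaced by a path of boundedly many connections, with each connection used boundedly often. Hence
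$$|D\tilde h|(Q)\le CM^{1-d}\sum_{\text{connections}}|h(x+v)-h(x)|.\tag{3}$$
Moreover, if $\tilde h_M\to h$ in $L^1(Q)$ and $v\in F$, then
$$|D_vh|(Q)\le\liminf M^{1-d}\sum_{x\in\mathbb Z^d\cap MQ}|h_M(x+v)-h_M(x)|.\tag{4}$$
Indeed, for $\psi\in C_c^\infty(Q)$ with $|\psi|\le1$, the integral
$$\int\psi(z)\,M\big(\tilde h_M(z+v/M)-\tilde h_M(z)\big)\,dz$$
tends to $-\int h\,\partial_v\psi$. For large $M$ its absolute value is at most the scaled sum in (4).

Let $g_M=(\tilde f_M-c_M)/M$, with the vector $c_M$ chosen to give mean zero. By (3) and (a), we may assume that $g_M\to g\in BV(Q;\mathbb R^d)$ in $L^1$ and almost everywhere. Applying (4) to the coordinates $g_1,\dots,g_d$ of $g$ gives
$$\int_Q\sum_i\varphi(\nabla g_i)\le\sum_i\sum_{v\in F}|D_vg_i|(Q)\le\lim M^{-d}\Lambda_M(Q).\tag{5}$$

*Step 2: the CNs cannot concentrate.* Put $\mu_M(R)=|g_M^{-1}(R)|$. Let $R$ be a half-open cube of side $\epsilon$. Apply (3) to the indicator of the CNs placed in $c_M+MR$. The cut condition and (b) give
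$$\min\big(\mu_M(R),\,|Q|-\mu_M(R)\big)\le C_1(\epsilon+b_M/M)^d.\tag{6}$$
Choose $\epsilon_0>0$ with $C_1(2\epsilon_0)^d<2^{-d-1}|Q|$. For large $M$, no cube of side at most $\epsilon_0$ has mass in $[2^{-d-1}|Q|,\,|Q|/2]$.

Nor can such a cube have mass above $|Q|/2$. If it did, divide it into $2^d$ equal subcubes, keep the heaviest, and repeat. Since $f_M$ is injective, the mass eventually drops to at most $M^{-d}$. The first cube of mass at most $|Q|/2$ would then lie in the forbidden range.

So (6) bounds $\mu_M(R)$ itself when $\epsilon\le\epsilon_0$. By Fatou's lemma, $|g^{-1}(R)|\le C_1\epsilon^d$ for small open cubes $R$. Covering by such cubes gives
$$|g^{-1}(X)|\le C_1|X|\quad\text{for every Borel set }X.\tag{7}$$

*Step 3: the cut condition in the limit.* For any box $R$, the set $g^{-1}(\partial R)$ is null by (7). The indicators of $g_M^{-1}(R)$ therefore converge in $L^1$ to that of $g^{-1}(R)$. By (4) and the cut condition,
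$$\sum_{v\in F}|D_v1_{g^{-1}(R)}|(Q)\le S_0(R).\tag{8}$$

*Step 4: the derivative.* Take $z_0$ as in (c), and let $T=\nabla g(z_0)$ have rows $\xi_1,\dots,\xi_d$. Inequalities (7) and (8) are unchanged when the domain and range are translated and magnified by the same factor. They therefore hold for the maps in (c) on any fixed ball, once $r$ is small.

By Fatou's lemma, (7) passes to $T$ for open sets $X$. Thus $T$ is invertible, since otherwise it would map a ball into open sets of arbitrarily small measure. Preimages under $T$ of the boundaries of boxes are then null, so (8) also passes to $T$, by lower semicontinuity.

Put $\delta=|\det T|$, and let $R$ have sides $a_1,\dots,a_d$. Use a ball containing the closure of the parallelepiped $T^{-1}R$. Its two faces normal to $\xi_i$ each have area $\|\xi_i\|_2\,\delta^{-1}\prod_{j\ne i}a_j$. Hence (8) reads
$$\sum_i\frac{\varphi(\xi_i)}{\delta}\prod_{j\ne i}a_j\le\sum_i\prod_{j\ne i}a_j.$$
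Let one side $a_i$ tend to zero while the others equal 1. We obtain
$$\varphi(\xi_i)\le\delta\qquad(1\le i\le d).\tag{9}$$

*Step 5: conclusion.* Write $\alpha=\alpha(F)$. By (9) and (1),
$$\delta^d\ge\prod_i\varphi(\xi_i)\ge\alpha^{d-1}\delta.$$
So $\delta\ge\alpha$, and therefore $\prod_i\varphi(\xi_i)\ge\alpha^d$. The inequality of the arithmetic and geometric means gives $\sum_i\varphi(\xi_i)\ge d\alpha$. This holds at almost every $z_0$, so (5) implies (2). □

**Corollary 3:** For fixed $F$ and $U$, every p-graph mapping of $\Gamma_M(F)$ has area at least $(\alpha(F)-o(1))N$ as $M\to\infty$. For $d=2$ the same holds for every Thompson layout.

**Proof:** It is enough to consider sequences with $A=O(N)$. The pitch is then bounded, because $|\Omega|\ge N$. The degrees are bounded in any case. Lemma 1 gives bounded slack and $dA\ge L\ge\Lambda_M$, so Theorem 2 applies. □

### 3.2. The Square Receptive Field

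As in [Ham88], $n$ now counts all sites of the field, including the CN itself.

**Theorem 4:** Let $D\ge1$, $F=\{-D,\dots,D\}^2\setminus\{0\}$ and $n=(2D+1)^2$. For every $U$, the least area $A_M$ of a p-graph mapping of $\Gamma_M(F)$ satisfies
$$\lim_{M\to\infty}\frac{A_M}{N}=\frac{n(n-1)^2}{18}.$$
For Thompson layouts, the lower and upper limits lie between this value and $n(n-1)^2/18+O(n^{5/2})$.

**Proof:** Put $q=2D+1$ and $\Phi=\frac43qD(D+1)=q(n-1)/3$.

*Lower bound.* The function $t\mapsto\sum_{x=-D}^D|x+t|$ equals $D(D+1)+t^2$ at the integers of $[-D,D]$, and is linear between them. It is therefore at least $D(D+1)+t^2$ on that interval. For $0\le t\le1$ it follows that
$$\varphi(1,t)\ge\sum_{y=-D}^D\big(D(D+1)+t^2y^2\big)=\Phi\,\frac{3+t^2}{4}\ge\Phi\sqrt{\frac{1+t^2}{2}}.$$
The last step holds because the squares of the two factors multiplying $\Phi$ differ by $(1-t^2)^2/16$. Equality holds throughout at $t=1$.

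By symmetry, $\varphi(\xi)\ge\Phi\|\xi\|_2/\sqrt2$ for every $\xi$. Hence
$$\varphi(\xi)\varphi(\eta)\ge\tfrac12\Phi^2|\det(\xi,\eta)|,$$
with equality for $(1,1)$ and $(1,-1)$. So $\alpha(F)=\Phi^2/2=n(n-1)^2/18$, and Corollary 3 gives both lower bounds.

*Upper bound.* Place $(x_1,x_2)$ at $(x_1+x_2,\,x_1-x_2)$, so that every second PN is occupied. Route each connection first horizontally and then vertically.

In the infinite array, horizontal channels fall into two translation classes. Their loads sum to $\varphi(1,1)=\Phi$. Reflection in the origin preserves the routing and exchanges the classes, so both loads are $\Phi/2$. The same argument applies to vertical channels. The finite network thus fits on $(2+o(1))N$ PNs with $\kappa=\Phi/2$, and has area $(\Phi^2/2+o(1))N$.

For a Thompson layout, replace each PN by a tile of side $\kappa+4n+O(1)$. Reserve a square of side $2n$ in its lower left corner for the CN. Run $\kappa+2n$ horizontal tracks above this square and equally many vertical tracks to its right.

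The horizontal part of each route occupies an interval of tiles in one row. A given tile lies in at most $\kappa$ intervals that continue to its right, and in at most $2n$ that have their right end there. Greedy interval coloring therefore assigns different tracks to intervals sharing a tile. Treat the vertical parts likewise.

A wire leaves the top of its source square in a private column and joins its horizontal track. It turns onto its vertical track, and enters the right side of its target square in a private row. These paths are edge-disjoint. The area per CN is $2(\kappa+O(n))^2=\Phi^2/2+O(n^{5/2})$. □

For comparison, the unrotated placement of [Ham88] needs $\kappa=\varphi(1,0)=q(n-1)/4$. Its area per CN is $n(n-1)^2/16$.

### 3.3. Other Fields and Higher Dimensions

For a convex body $K\subset\mathbb R^d$ with $0$ in its interior, put
$$\varphi_K(\xi)=\int_K|\xi\cdot v|\,dv,\qquad
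\gamma_K^{\,d-1}=|K|^{-(d+1)}\min\frac{\prod_i\varphi_K(\xi_i)}{|\det(\xi_1,\dots,\xi_d)|}.$$

**Theorem 5:** Let $F=(DK\cap\mathbb Z^d)\setminus\{0\}$ and $n=|F|$. Let $M\to\infty$ first and then $D\to\infty$. The lower and upper limits in $M$ of the least p-graph area per CN are both
$$(\gamma_K+o(1))\,n^{(d+1)/(d-1)}.$$

**Proof:** For large $D$ the set $F$ contains the unit vectors, so it is a receptive field. We have $n\sim D^d|K|$, and $\varphi/D^{d+1}\to\varphi_K$ uniformly on the unit sphere. Corollary 3 gives the lower bound.

Fix $\eta>0$. Scale the vectors of a minimizing basis to have equal $\varphi_K$-norm, approximate them by rational vectors, and clear denominators. This gives an integer matrix $T$, with rows $\xi_i$ and $\delta=|\det T|$, such that $(\max_i\varphi_K(\xi_i))^d/\delta$ is within a factor $1+\eta$ of the minimum. Place $x$ at $Tx$.

Fix representatives of the $\delta$ cosets of $T\mathbb Z^d$. For each $v\in F$, choose one of them, $w(v)$, uniformly and independently. Join $Tx$ to $T(x+v)$ by moving through $w(v)$, then through $Tv$ one coordinate at a time, and then through $-w(v)$. Use translates of the same path for all $x$.

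There are $d\delta$ translation classes of channels. The load of a channel equals the number of steps in its class made by the $n$ paths from one CN. The first and last parts of these paths contribute $O(n)$. For a class in direction $i$, the middle parts contribute a sum with mean $\varphi(\xi_i)/\delta$ and variance $O(nD^2)$. By Chebyshev's inequality, some choice gives
$$\kappa\le\max_i\varphi(\xi_i)/\delta+O(n+D\sqrt n).$$
The main term has order $nD$, so the error is negligible. The area per CN tends to $\delta\kappa^{d/(d-1)}$ as $M\to\infty$. Letting $D\to\infty$ and then $\eta\to0$ completes the proof. □

For a Euclidean ball, $\varphi_K$ is a multiple of the Euclidean norm, so orthogonal bases are optimal. A disk therefore costs asymptotically $16n^3/(9\pi^3)$ per CN. A ball in three dimensions costs $9n^2/(32\sqrt{2\pi})$.

In the plane, $\gamma_K\ge1/18$ for every $K$. To see this, normalize a basis so that its matrix $T$ has $|\det T|=1$ and $\varphi_K(\xi_1)=\varphi_K(\xi_2)$. Then $2\varphi_K(\xi_1)=\int_{TK}\|y\|_1\,dy$. Among sets of area $|K|$, this integral is smallest for the $\ell^1$ ball, where it equals $\frac23|K|\sqrt{|K|/2}$. Thus $\varphi_K(\xi_1)^2\ge|K|^3/18$.

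### 3.4. Multiplexed Connections

Theorem 2 uses only cuts, so it applies even when messages are mixed in transit. Consider a planar die with an injective assignment of CNs to PNs and $\kappa$ wires per channel, so that $A=\kappa^2|\Omega|$. In each update, every connection must deliver its own arbitrary bit without error. PNs may store data and compute freely.

We say the system has *rate* $\tau$, a positive integer, if it can perform $k$ updates by a deterministic protocol, with a fixed schedule, that sends at most $k\tau+o(k)$ bits over each wire as $k\to\infty$.

**Theorem 6:** Let $d=2$ and fix $F$ and $U$. Every such system for $\Gamma_M(F)$ satisfies $A\tau^2\ge(\alpha(F)-o(1))N$ as $M\to\infty$. For the square field, this bound is asymptotically attained whenever $\tau$ divides $\Phi/2$.

**Proof:** Suppose a partition of the die cuts $c$ channels and separates $m$ connections. Fix the bits of all other connections, and let $a$ and $a'$ denote the data that the two sides must send each other.

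If $(a_1,a_1')$ and $(a_2,a_2')$ produce the same transcript across the cut, then so does $(a_1,a_2')$. Correct delivery then forces $a_1=a_2$ and $a_1'=a_2'$. There are thus $2^{km}$ different transcripts. Letting $k\to\infty$ gives $m\le c\kappa\tau$.

The placement $\kappa\tau B$ therefore satisfies the cut condition with slack $\kappa\tau$. Integrating the same cut bound over all horizontal and vertical lines gives $\Lambda_M\le2|\Omega|(\kappa\tau)^2=2A\tau^2$. If $A\tau^2=O(N)$, then $\kappa\tau$ is bounded and Theorem 2 applies.

For attainment, use the routes of Theorem 4. Let $\tau$ routes share each wire, and pipeline successive updates. □

## 4. CONNECTIVITY COSTS OF AN ARBITRARY NETWORK

We now work in the plane with dedicated wires, and write $n=E/N$.

### 4.1. A General Lower Bound

We charge wires for crossing certain cuts, in the manner of the metric duals of multicommodity flow problems [LeR99]. The die is divided into strips, and each strip into cells. Charging full price at the strip boundaries would reproduce the constant $1/27$. A lower price does better, because a wire passing between strips must usually cross cell boundaries as well.

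**Theorem 7:** Consider a c-graph with at most $\nu\in\{1,2\}$ connections between any two CNs. Suppose it has a layout of slack $b$ in a $W\times H$ box, with $n\ge24$ and $b\le n^2/240$. Then
$$WH\ge\frac{2}{25\nu}\left(1-\frac6n-\frac{60b}{n^2}\right)Nn^3.\tag{10}$$
In particular, as $n\to\infty$, a rectangular die has area at least $(1/25-o(1))Nn^3$ for every p-graph mapping, and for every Thompson layout of maximum degree $o(n^2)$. If no two connections are reciprocal, the constant is $2/25$.

**Proof:** *Step 1: removing ties.* Apply the map $(x,y)\mapsto(x+\epsilon y,\,y+\epsilon x)$ to the layout. For small $\epsilon>0$, the CNs then have distinct abscissas and distinct ordinates. We claim that an axis-parallel segment of length $\ell$ in the bounding box, avoiding the CNs and corners, is now crossed at most $\ell/(1-\epsilon^2)+3b$ times.

Consider a vertical segment. Its preimage is nearly vertical and has height $\ell/(1-\epsilon^2)$. For small $\epsilon$, its range of abscissas contains at most one abscissa $x_0$ of a corner or CN.

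The horizontal wire pieces that it meets also cross one of two vertical segments, lying on either side of $x_0$ and having the same total height. There are at most $\ell/(1-\epsilon^2)+2b$ such pieces. The vertical pieces that it meets all pass through one point on $x=x_0$. Testing with arbitrarily short horizontal segments shows that there are at most $b$ of these. If there is no such $x_0$, one vertical segment suffices. Horizontal segments are treated symmetrically, which proves the claim.

We will let $\epsilon\to0$ in (13) below, so we omit it from the estimates. Put $b'=3b$.

*Step 2: prices.* Fix an integer $m\ge1$ and a real $\beta>0$. Use fewer than $N/m$ vertical cuts to divide the box into strips of $m$ CNs each, the last possibly smaller. Let strip $j$ have width $w_j$ and contain $m_j$ CNs.

Divide strip $j$ by $m_j-1$ horizontal cuts into cells holding one CN each. Number these cells and CNs from the bottom. Choose all cuts in general position.

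A wire pays $5/6$ for each crossing of a vertical cut, and $\beta$ for each crossing of a horizontal cut. The total payment is at most
$$\frac{5N}{6m}(H+b')+\beta\sum_j(m_j-1)(w_j+b')
\le\frac{5N}{6m}(H+b')+\beta mW+\beta Nb'.\tag{11}$$
Call $(1-\text{payment})_+$ the *deficit* of a wire. Then $E$ is at most the total payment plus the total deficit. A wire with positive deficit crosses vertical cuts at most once.

*Step 3: deficits within a strip.* A wire between CNs $i$ and $i'$ of one strip has deficit at most $(1-\beta|i-i'|)_+$. Summed over unordered pairs in all strips, this is at most
$$N\sum_{r\ge1}(1-\beta r)_+\le\frac N{2\beta}.$$

*Step 4: deficits between adjacent strips.* Move up the boundary between strips $j$ and $j+1$, recording the numbers $(a,a')$ of the cells on the two sides. These pairs form a monotone path $\Pi$ of unit steps from $(1,1)$ to $(m_j,m_{j+1})$. It has exactly one point on each antidiagonal of that rectangle.

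A wire from CN $i$ of strip $j$ to CN $i'$ of strip $j+1$ that crosses the boundary once, at $(a,a')$, and crosses no other vertical cut, pays at least
$$5/6+\beta\big(|i-a|+|i'-a'|\big).$$
Write $(i,i')=\pi+(t,-t)$ with $\pi\in\Pi$ and $t\in\mathbb Z$. Every point of $\Pi$ is coordinatewise at least $\pi$ or coordinatewise at most $\pi$. In either case it differs from $(i,i')$ by at least $|t|$ in one coordinate. The deficit is therefore at most $(1/6-\beta|t|)_+$.

Summing over $\pi$ and $t$ gives at most $(m_j+m_{j+1})\big(\frac16+\frac1{36\beta}\big)$. Summing over $j$ gives at most $N/3+N/(18\beta)$. Each unordered pair has at most $\nu$ wires, so Steps 3 and 4 bound the total deficit by
$$\nu\left(\frac{5N}{9\beta}+\frac N3\right).\tag{12}$$
Together, (11) and (12) yield
$$Nn\le\frac{5\nu N}{9\beta}+\frac{\nu N}3+\frac{5N}{6m}(H+b')+\beta mW+\beta Nb'.\tag{13}$$

*Step 5: the parameters.* Take $\beta=5\nu/(3n)$ and $m=\lceil5H/(2n)\rceil$. Then (13) gives
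$$\frac{25\nu}{6n^2}\,WH\left(1+\frac{2n}{5H}\right)\ge\frac{Nn}3\left(1-\frac\nu n-\frac{b'}H-\frac{5\nu b'}{n^2}\right).\tag{14}$$
We may assume $W\le H$. If $WH\ge Nn^3/100$, then $H\ge n^2/10$, because $N\ge n$. Substituting this into (14), and using $(1-x)/(1+y)\ge1-x-y$ for $x,y\ge0$, proves (10).

If the box were smaller, we could enlarge it to area exactly $Nn^3/100$. But the right side of (10) is at least $Nn^3/50$ under our hypotheses, a contradiction.

Finally, a p-graph mapping with $A\le Nn^3$ has slack $\kappa\le n^{3/2}$, since $|\Omega|\ge N$. A Thompson layout has slack $2\Delta+1$. This gives the remaining assertions. □

### 4.2. Laminar Networks

Section 3.3 shows that enlarging a fixed convex field cannot give a constant below $1/18$. A field only three rows thick can do so. A related effect occurs for crossing numbers, where Lepsveridze and Solé-Pi [LeS26] improved the uniform construction by a small periodic modulation of the vertex density. Here we put the CNs on parallel lines and must also keep the channel loads even.

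**Theorem 8:** For every large integer $n$ there are lattice networks with $|F|=n$ that have p-graph mappings on square dies with area per CN at most
$$\left(\frac{3-\sqrt3}{24}+o(1)\right)n^3.$$
Here the network size tends to infinity first, and then $n\to\infty$.

**Proof:** Let $J$ be the least integer with $6J+2\ge n$. Take
$$F=\big(\{-1,0,1\}\times\{-J,\dots,J\}\big)\setminus\{0\}.$$
Any surplus offsets can be deleted afterwards, keeping the unit vectors. Let $p$ be the least integer in $[J/2,J]$ such that
$$J(J+1)+2(J-p)(J-p+1)\le2pJ.\tag{15}$$
This inequality holds at $p=J$ and fails at $p=J/2$, so $p\le J\le2p-1$. Solving its leading part gives $p/J\to(3-\sqrt3)/2$.

Place CN $(k,j)$ at $(j+kp,\,j-kp)$. There are $2p$ PNs per CN. Call $x-y$ the *level* of the PN $(x,y)$. A channel between levels $c$ and $c+1$ belongs to *layer* $c\bmod2p$.

We use translates of one path for each offset. The load of a channel is then the number of steps, in its layer and orientation, made by the paths from a single CN.

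*Offsets $(0,j)$.* Move horizontally through $j$ and then vertically through $j$. In layer $c\in\{0,\dots,2p-1\}$, each orientation receives load
$$s_c=(J-c)_++(J-2p+1+c)_+.$$
This is convex in $c$ and equals $J$ at both ends, so $s_c\le J$. Also $\sum_cs_c=J(J+1)$.

*Offsets $(1,j)$.* The required displacement is $(j+p,\,j-p)$. For $j\ge0$, take a *base path* of $2p$ steps, with $\min(2p,p+j)$ of them to the right and the rest downward. For $-j$, exchange the rightward and downward steps. Each base path crosses each layer once, and the pair $\pm j$ uses one channel of each orientation there.

If $|j|\le p$, the base path has the required displacement. If $j>p$, it runs entirely to the right and falls short by $(j-p)(1,1)$. Insert $j-p$ *folds*, each consisting of a step up followed by a step right. If $j<-p$, insert $|j|-p$ folds, each a step left followed by a step down. A fold inserted just after the base step in layer $c$ adds one horizontal and one vertical step in that layer. We may choose the layer of every fold freely.

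*Offsets $(-1,-j)$.* Use the negatives of the base paths just described, again with folds in freely chosen layers.

All base paths together put load at most $2J+2$ on each channel. There are $2(J-p)(J-p+1)$ folds in total. By (15), we can distribute them so that layer $c$ receives at most $J-s_c$. Every load is then at most $\kappa=3J+2$.

Choose $U$ so that its image under the placement is an axis-parallel square. The margin needed for the routes is negligible as $M\to\infty$. The area per CN tends to
$$2p(3J+2)^2=\big(9(3-\sqrt3)+o(1)\big)J^3=\left(\frac{3-\sqrt3}{24}+o(1)\right)n^3.\qquad\square$$

## 5. SUMMARY AND CONCLUSIONS

Table I collects the planar constants for dedicated wires.

| Network | Area per CN, divided by $n^3$ | Status |
|---|---|---|
| Square field, placement of [Ham88] | $1/16=0.0625$ | one placement |
| Disk field | $16/(9\pi^3)\approx0.0573$ | optimal (Theorem 5) |
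| Square field | $1/18\approx0.0556$ | optimal (Theorem 4) |
| Laminar field | $(3-\sqrt3)/24\approx0.0528$ | upper bound (Theorem 8) |
| Any network, rectangular die | $1/25=0.04$ | lower bound (Theorem 7) |
| Reciprocal networks, from [Hun26] | $1/27\approx0.0370$ | earlier lower bound |

*Table I - Leading Constants in the Cube Law*

The last row refers to Thompson layouts and the others to p-graph mappings. The square-field optimum also holds for Thompson layouts, as does the bound $1/25$ when the maximum degree is $o(n^2)$.

For the network of [Ham88], the leading area cost is now determined. Placement and routing can save exactly one ninth of the area of the original arrangement. When each connection carries its own data, coding cannot improve the resulting area-time bound.

Two questions remain open. The best constant over all networks on rectangular dies lies between $1/25$ and $(3-\sqrt3)/24$, and we have not determined it. Also, Theorem 2 rests on compactness, so it gives no rate of convergence in the size of the array.
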